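\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Ker{\operatorname{Ker}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}

\begin{document}

\title{On Solution Sharpness for All Data in Regularization\\ with an Invariant Gauge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
When a polyhedral norm is minimized subject to $Ax=b$, almost every $A$ gives a sharp solution for every $b$. We ask which underdetermined maps $A$ have this property for the usual non-polyhedral regularizers. We show that the property forces the set of all solutions to inherit the continuous symmetries of the gauge, although $A$ need have none, and we analyze this set by the fixed point theory of Smith and Borel. For an arbitrary unitarily invariant matrix norm no such $A$ exists, except possibly on real $2\times2$ matrices, and an analogous statement holds for tensors. For group norms without singleton groups the solution must be linear in $b$. For spectral gauges on symmetric or Hermitian matrices, $A$ must have rank one or a one-dimensional kernel. For semialgebraic gauges, the same conclusions follow from uniqueness for all data and sharpness for a dense set of data. We characterize all admissible maps for the group Lasso, for weighted sorted $\ell_1$-norms of eigenvalues, and for semidefinite conic gauges.

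\section{Introduction}

Let $V$ be a real Euclidean space of dimension $N$, and let $A\colon V\to\R^m$ be linear and surjective with $0<m<N$. Given data $b\in\R^m$, a structured solution of $Ax=b$ is usually selected by solving
$$\min_x J(x)\quad\mbox{s.t.}\quad Ax=b,\leqno(P_b)$$
where the regularizer $J$ is a gauge. A solution $x$ is \emph{sharp} if there is $\kappa>0$ such that
\begin{equation}\label{sharp}
J(x+h)\ge J(x)+\kappa\|h\|\quad\mbox{for all }h\in\Ker A .
\end{equation}

For fixed $b$, He, Kan and Song \cite{HKS} characterize three increasingly strong properties of a solution: uniqueness, isolated calmness of an associated solution mapping, and sharpness. Related criteria appear in \cite{FNP,FNT,HP,NPVV}. For a norm, sharpness is equivalent to the descent cone hypothesis behind the robust recovery bound of \cite{CRPW}; see \cite{FNT,HKS}. Examples of unique solutions that are not sharp are given in \cite{FNT,NPV}, and \cite{NPV} shows that a linear recovery rate can hold at such a solution.

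Uniqueness has also been studied for all $b$ at once. For the $\ell_1$ norm it holds when the columns of $A$ are in general position \cite{Dossal,Tib}, and penalized problems with a polyhedral norm are treated in \cite{ST}. By a theorem of Zalgaller \cite{Zal}, which extends \cite{ELR}, it holds for every norm and almost every $A$. Unique solutions of polyhedral problems are sharp \cite{BF}. So for a polyhedral norm, almost every $A$ gives sharp solutions for all data. This leads to the following question.
\begin{quote}
\emph{For the non-polyhedral gauges considered in \cite{HKS}, which maps $A$ make the solution of $(P_b)$ sharp for every $b$?}
\end{quote}
In the language of approximation theory, we ask for the subspaces $\Ker A$ from which every best approximation is strongly unique. Real Haar spaces in the uniform norm are the classical example \cite{NS}. We know of no earlier classification for the gauges treated here.

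Counting dimensions does not settle the question. For the nuclear norm on $\R^{p\times q}$, sharpness at a matrix of rank $r$ requires injectivity of $A$ on a space of dimension $r(p+q-r)$ \cite[Section 4.3]{HKS}. Hence the data with a sharp solution form a null set unless $m=r(p+q-r)$ for some $r$. For these values of $m$, however, they can fill an open set (Remark 4.1). Other unitarily invariant norms have singular strata of many more dimensions, or no finite stratification at all.

In this paper we use symmetry instead. If all solutions are sharp, then the set $M$ of solutions, taken over all $b$, is invariant under every compact connected group of symmetries of $J$. The unit vectors of $M$ form a topological sphere, and invariant spheres are rare. We obtain the following results.
\begin{itemize}
\item No $A$ gives sharp solutions for all data for any unitarily invariant norm on $\C^{p\times q}$, or on $\R^{p\times q}$ with $(p,q)\ne(2,2)$. If the norm is semialgebraic, then for almost every $A$ there is a nonempty open set of data whose solutions are unique but not sharp. Invariant tensor norms behave in the same way.
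\item For gauges that depend only on the lengths of groups of size at least two, sharpness for all data forces the solution to be linear in $b$.
\item For spectral gauges on symmetric or Hermitian matrices it forces $m=1$ or $m=N-1$, and both cases occur. For the norm $\sum_iw_i\sigma_i(X)$, the second case occurs exactly when the weights cannot be split into two parts of equal sum.
\end{itemize}
The closest precedents known to us are the theorem of Friedland and Loewy \cite{FL} on multiple largest eigenvalues and Barvinok's improvement \cite{Bar} of the rank bound for semidefinite programs \cite{Pat}. There too a topological obstruction excludes the borderline case of a dimension count. Those arguments use the faces of the semidefinite cone, whereas ours needs no description of the faces of the unit ball.

Section 2 collects the tools. Section 3 proves the invariance theorem and two classification theorems. Section 4 applies them to specific regularizers and treats the semidefinite conic gauge, which behaves differently. Section 5 concludes.

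\section{Preliminaries}

A gauge is a nonnegative, positively homogeneous convex function that vanishes at the origin. Except in Section 4.4, all gauges are finite-valued. Complex spaces are regarded as real spaces, dimensions are real, and $A$ need only be real linear. We write
$$K:=\Ker A,\qquad k:=\dim K=N-m\ge1,$$
$$M:=\{x\in V\colon J(x+h)\ge J(x)\mbox{ for all }h\in K\},\qquad \Sigma:=\{x\in M\colon\|x\|=1\}.$$
Thus $M$ is the closed cone of all $x$ that solve $(P_{Ax})$. We call its elements \emph{solutions}, and denote by $M^\sharp$ the set of sharp ones. The directional derivative $J'(x;\cdot)$ is continuous and satisfies $J(x+h)\ge J(x)+J'(x;h)$. This gives the familiar test \cite{FNT,HKS}
\begin{equation}\label{test}
x\in M^\sharp\iff J'(x;h)>0\ \mbox{ for all }h\in K\setminus\{0\}.
\end{equation}
In particular, a point where $J$ is differentiable is never a sharp solution.

We consider three properties of the pair $(J,A)$.
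\begin{itemize}
\item[(U)] Problem $(P_b)$ has exactly one solution for every $b\in\R^m$.
\item[(S)] Problem $(P_b)$ has a sharp solution for every $b\in\R^m$.
\item[(S$'$)] The gauge $J$ is semialgebraic, (U) holds, and the solution is sharp for a dense set of $b$.
\end{itemize}
A sharp solution is unique, so (S) implies (U).

\begin{lem}\label{sphere}
If {\rm (U)} holds, then $A\colon M\to\R^m$ is a homeomorphism, and $\Sigma$ is homeomorphic to $S^{m-1}$.
\end{lem}
{\it Proof} By (U) we have $M\cap K=\{0\}$, and $x\mapsto Ax/\|Ax\|$ is a continuous bijection from the compact set $\Sigma$ onto $S^{m-1}$. It is therefore a homeomorphism. The first assertion follows by homogeneity. \qed

\medskip
We use standard facts on semialgebraic sets \cite{BCR}: closure preserves dimension, dimensions add along maps whose fibers have constant dimension, and finitely many compact sets can be triangulated simultaneously. Compact subgroups of the orthogonal group $O(V)$ are algebraic, hence semialgebraic.

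Cohomology means \v Cech cohomology with coefficients in $\mathbb Z_2$. A \emph{cohomology $d$-sphere} is a compact subset of a Euclidean space with the cohomology of $S^d$. The empty set counts as a $(-1)$-sphere. We write $X^\Gamma$ for the set of points of $X$ fixed by a group $\Gamma$. Part (i) of the next lemma is due to Smith and part (ii) to Borel.

\begin{lem}\label{SB}{\rm (\cite[Chapters III, V and XIII]{Bor})}
Let a finite $2$-group $\Gamma$ act continuously on a cohomology $d$-sphere $X$.\\
{\rm (i)} The set $X^\Gamma$ is a cohomology sphere of some dimension $d(\Gamma)\ge-1$. If $X$ is a topological sphere, then $X^\Gamma$ is also a cohomology manifold of dimension $d(\Gamma)$.\\
{\rm (ii)} If $\Gamma$ is a product of copies of $\mathbb Z_2$, then
$$d-d(\Gamma)=\sum_{\Gamma'}\bigl(d(\Gamma')-d(\Gamma)\bigr),$$
where $\Gamma'$ runs over the subgroups of index two.
\end{lem}

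We need only two properties of a compact connected cohomology $d$-manifold \cite[Section V.16]{Bre}. Its nonempty open subsets have cohomological dimension $d$, and its proper closed subsets have zero cohomology in all degrees $\ge d$.

\begin{lem}\label{nowhere}
Let a finite $2$-group $\Gamma$ act continuously on a topological sphere $X$, and let $\Gamma'$ be a subgroup. If $X^\Gamma\ne X^{\Gamma'}$, then $X^\Gamma$ is nowhere dense in $X^{\Gamma'}$.
\end{lem}
{\it Proof} If $d(\Gamma')=0$, then $X^{\Gamma'}$ has two points, so the cohomology sphere $X^\Gamma$ is empty. Otherwise $X^{\Gamma'}$ is connected, and the second property gives $d(\Gamma)<d(\Gamma')$. A nonempty subset of $X^\Gamma$ that is open in $X^{\Gamma'}$ would be open in both sets. By the first property it would have both dimensions. \qed

\section{Sharpness for All Data with an Invariant Gauge}

We first record that uniqueness and the tangent cone condition for isolated calmness in \cite[Section 3]{HKS} coincide when they are required for all data, and that both are typical. Here $B^o$ is the unit ball of the dual norm, and $N_C$ and $T_C$ denote normal and tangent cones. The last assertion is a special case of \cite{Zal}, and we include a short proof.

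\begin{prop}\label{generic}
Let $J$ be a norm. The following conditions are equivalent:\\
{\rm (i)} property {\rm (U)} holds;\\
{\rm (ii)} $K\cap\operatorname{span}N_{B^o}(z)=\{0\}$ for all $z\in B^o\cap K^\perp$;\\
{\rm (iii)} $K\cap T_{N_{B^o}(z)}(x)=\{0\}$ for all $z\in B^o\cap K^\perp$ and all $x\in N_{B^o}(z)$.\\
If $J$ is semialgebraic, these conditions hold for almost every $A$.
\end{prop}
{\it Proof} For $z\in B^o\cap K^\perp$, every point of $N_{B^o}(z)$ is a solution. Conversely, for each $b$ the solution set is nonempty and equals $N_{B^o}(z)\cap A^{-1}(b)$ for some such $z$. This gives (iii)$\Rightarrow$(i). Uniqueness at a relative interior point of $N_{B^o}(z)$ gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate.

Let $J$ be semialgebraic. The graph of $N_{B^o}$ has dimension $N$, since $(z,x)\mapsto z+x$ maps it bijectively onto $V$. So the boundary points $z$ with $\dim N_{B^o}(z)=d$ form a set of dimension at most $N-d$. For each of them, the lines in $z^\perp\cap\operatorname{span}N_{B^o}(z)$ form a family of dimension $d-2$, which is empty if $d=1$. The $k$-dimensional subspaces of $z^\perp$ through a given line form a family of dimension $(k-1)(m-1)$. The kernels that violate (ii) therefore form a set of dimension at most
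$$N-2+(k-1)(m-1)=km-1$$
in a Grassmannian of dimension $km$. \qed

\medskip
From now on, $G$ is a compact connected subgroup of $O(V)$ such that $J(gx)=J(x)$ for all $g\in G$ and $x\in V$. No relation between $G$ and $A$ is assumed.

\begin{lem}\label{orbit}
For every $x\in V$, the set $M^\sharp\cap Gx$ is relatively open in the orbit $Gx$. If $Gx$ contains a solution and all solutions in $Gx$ are sharp, then $Gx\subset M^\sharp$.
\end{lem}
{\it Proof} Let $x\in M^\sharp$. The function $(g,h)\mapsto J'(gx;h)=J'(x;g^{-1}h)$ is continuous. It is positive when $g$ is the identity and $h$ is a unit vector of $K$. By compactness and (\ref{test}), $gx\in M^\sharp$ for all $g$ near the identity. Since the map $G\to Gx$ is open, the first assertion follows. Under the hypothesis of the second, $M\cap Gx=M^\sharp\cap Gx$ is nonempty, closed and open in the connected set $Gx$. \qed

\begin{thm}\label{invariance}
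If {\rm (S)} or {\rm (S$'$)} holds, then $gM=M$ for all $g\in G$.
\end{thm}
{\it Proof} Under (S) we have $M=M^\sharp$, and Lemma \ref{orbit} applies to every orbit that meets $M$.

Suppose that (S$'$) holds. The sets $M$ and $M^\sharp$ are semialgebraic. By Lemma \ref{sphere}, $\dim M=m$ and $M^\sharp$ is dense in $M$. We claim that
\begin{equation}\label{dimGM}
\dim GM\le m .
\end{equation}
For each $d$ such that $M_d:=\{x\in M^\sharp\colon\dim Gx=d\}$ is nonempty, consider
$$P_d:=\{(x,x')\colon x\in M_d,\ x'\in Gx\}.$$
Projection onto the first component shows that $\dim P_d\le m+d$. Projection onto the second component has image $GM_d$, and its fiber over $x'$ is $M^\sharp\cap Gx'$. By Lemma \ref{orbit}, this fiber is a nonempty open subset of an orbit of dimension $d$. Hence $\dim GM_d=\dim P_d-d\le m$. Since $GM$ lies in the closure of $\bigcup_dGM_d$, (\ref{dimGM}) follows.

As $GM$ is a cone, the compact semialgebraic set $X:=G\Sigma$ has dimension at most $m-1$. Fix $g\in G$, and triangulate $X$ so that the $(m-1)$-spheres $\Sigma$ and $g\Sigma$ are subcomplexes. A path in $G$ from the identity to $g$ deforms $\Sigma$ onto $g\Sigma$ inside $X$. Their fundamental cycles modulo two are therefore homologous in $X$. There are no $m$-simplices in $X$, so the two cycles are equal as chains. Each sphere is the support of its fundamental cycle, whence $g\Sigma=\Sigma$. \qed

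\medskip
We now identify the invariant spheres for the groups that occur in structured recovery.

\medskip
\noindent{\bf Assumption 3.1}
We have $V=U_1\times\dots\times U_t$ and $G=G_1\times\dots\times G_t$, where $G_j$ acts on $U_j$ alone. Each pair $(U_j,G_j)$ has one of the following forms, with $d\ge1$ and the $n_i$ depending on $j$:\\
(A) $U_j=\C^{n_1}\otimes\dots\otimes\C^{n_d}$, and $G_j$ consists of the maps $Q_1\otimes\dots\otimes Q_d$ with all $Q_i$ unitary.\\
(B) $U_j=\R^{n_1}\otimes\dots\otimes\R^{n_d}$ with $n_1\ge2$ and $n_2,\dots,n_d\ge3$, and $G_j$ consists of the maps $Q_1\otimes\dots\otimes Q_d$ with $Q_i\in SO(n_i)$.

\medskip
For $I\subset\{1,\dots,t\}$, we write $U_I$ for the sum of the factors $U_j$ with $j\in I$.

\begin{lem}\label{signs}
Under Assumption 3.1, each $U_j$ has an orthogonal decomposition into subspaces $V_\alpha$ and a group $E_j$ of linear maps, acting on $V_\alpha$ as multiplication by a character $\chi_\alpha\colon E_j\to\{\pm1\}$, such that:\\
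{\rm (i)} $ex\in G_jx$ for all $e\in E_j$ and $x\in U_j$;\\
{\rm (ii)} the characters $\chi_\alpha$ are nontrivial and pairwise distinct;\\
{\rm (iii)} the unit vectors of all the spaces $V_\alpha\subset U_j$ lie in a single $G_j$-orbit.
\end{lem}
{\it Proof} Let $D_i$ denote diagonal matrices with entries $\pm1$. In case (A), take $V_\alpha=\C\,e_{\alpha_1}\otimes\dots\otimes e_{\alpha_d}$, and let $E_j$ consist of all maps $D_1\otimes\dots\otimes D_d$. In case (B) with $d=1$, take the single space $U_j$ and $E_j=\{\pm{\rm id}\}$. Then (i) holds because $SO(n_1)$ is transitive on spheres. In case (B) with $d\ge2$, take $V_\alpha=\R^{n_1}\otimes e_{\alpha_2}\otimes\dots\otimes e_{\alpha_d}$, and let $E_j$ consist of the maps ${\rm id}\otimes D_2\otimes\dots\otimes D_d$ with $\det D_i=1$.

In the first and third cases $E_j\subset G_j$, which gives (i). Any one or two diagonal entries of a matrix $D_i$ can be prescribed freely; in the third case this uses $n_i\ge3$. This gives (ii). Finally, the unit vectors in (iii) are tensor products of unit vectors, and $G_j$ is transitive on such products. \qed

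\begin{thm}\label{linear}
Suppose that Assumption 3.1 holds, together with {\rm (S)} or {\rm (S$'$)}. Then $M=U_I$ for a nonempty proper subset $I$ of $\{1,\dots,t\}$. In particular, $t\ge2$, $m=\dim U_I$, and the solution of $(P_b)$ is the linear function $(A|_{U_I})^{-1}b$.
\end{thm}
{\it Proof} Let $E=E_1\times\dots\times E_t$, which is a product of copies of $\mathbb Z_2$. By Theorem \ref{invariance} and Lemma \ref{signs}(i), $E$ acts on the sphere $\Sigma$. By Lemma \ref{signs}(iii), for each $j$ either all $V_\alpha\subset U_j$ lie in $M$, or none of them meets $\Sigma$. Let $I$ be the set of indices $j$ of the first kind.

The $\chi_\alpha$, taken over all factors, are nontrivial and pairwise distinct characters of $E$. Hence $V^E=\{0\}$. A subgroup of index two is the kernel of a unique nontrivial character $\chi$. Its fixed subspace is $V_\alpha$ if $\chi=\chi_\alpha$, and is $\{0\}$ if $\chi$ is none of the $\chi_\alpha$.

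Let $L\subset\{1,\dots,t\}$. The set $\Sigma\cap U_L$ is the fixed set in $\Sigma$ of $\prod_{j\notin L}E_j$. By Lemma \ref{SB}(i), it is a cohomology sphere of some dimension $d_L$. The group $E$ acts on it with empty fixed set. Each space $V_\alpha\subset U_{I\cap L}$ meets it in a round sphere of dimension $\dim V_\alpha-1$, and the other spaces $V_\alpha$ do not meet it. Lemma \ref{SB}(ii) thus yields
\begin{equation}\label{count}
d_L+1=\sum_{V_\alpha\subset U_{I\cap L}}\dim V_\alpha=\dim U_{I\cap L}.
\end{equation}
The choice $L=\{1,\dots,t\}$ gives $m=\dim U_I$. Since $0<m<N$, the set $I$ is nonempty and proper. The choice $L=I$ then shows that $\Sigma\cap U_I$ is a cohomology $(m-1)$-sphere. It is a closed subset of two topological $(m-1)$-spheres, namely $\Sigma$ and the unit sphere of $U_I$, so it equals both. Therefore $M=U_I$. \qed

\medskip
\noindent{\bf Remark 3.1.}
Every nonempty proper $I$ occurs: take $J(x)=\sum_j\|x_j\|$, and let $A$ be the projection onto $U_I$. Assumption 3.1 excludes factors $U_j=\R$. This is necessary, since the real $\ell_1$ norm satisfies (S) for almost every $A$.

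\medskip
Let ${\cal H}^n$, $n\ge2$, be the space of real symmetric matrices or the space of complex Hermitian matrices. A gauge on ${\cal H}^n$ is \emph{spectral} if it depends only on the eigenvalues $\lambda_1(X)\ge\dots\ge\lambda_n(X)$.

\begin{thm}\label{hermitian}
Let $J$ be a spectral gauge on ${\cal H}^n$, and suppose that {\rm (S)} or {\rm (S$'$)} holds. Then one of the following is true:\\
{\rm (i)} $m=1$, and $M$ consists of the multiples of the identity matrix $I_n$;\\
{\rm (ii)} $m=N-1$, and $K$ is spanned by a matrix with nonzero trace.
\end{thm}
{\it Proof} Let $G$ be the group of conjugations by $SO(n)$ in the real case and by $U(n)$ in the complex case. Its orbits are the sets of matrices with given eigenvalues. By Theorem \ref{invariance}, membership in $M$ depends only on the eigenvalues. If $M$ contains only multiples of $I_n$, then (i) follows from Lemma \ref{sphere}. Suppose that $M$ contains some other matrix.

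We first find a matrix in $M$ with distinct eigenvalues. Let $E$ be the group of diagonal sign matrices. For $i<j$, let $\Gamma_{ij}$ be generated by $E$ and the matrix of the transposition $(i\,j)$. These are $2$-groups, and they act on $\Sigma$ by conjugation. The set $\Sigma^E$ consists of the diagonal matrices in $\Sigma$, and
$$\Sigma^{\Gamma_{ij}}=\{X\in\Sigma^E\colon X_{ii}=X_{jj}\}.$$
Some element of $\Sigma$ has two different eigenvalues, and we may diagonalize it with these in positions $i$ and $j$. So $\Sigma^{\Gamma_{ij}}\ne\Sigma^E$. By Lemma \ref{nowhere}, the finitely many sets $\Sigma^{\Gamma_{ij}}$ are nowhere dense in $\Sigma^E$ and cannot cover it. Hence $M$ contains a matrix with eigenvalues $x_1>\dots>x_n$.

Now let $H\in K$ have trace zero. Choose an orthonormal basis in which $H=\diag(h)$ with $h_1\le\dots\le h_n$, and put $X=\diag(x)$ in that basis. Then $X\in M$. For small $s>0$, the vector $x+sh$ is still decreasing. Moreover $h_1+\dots+h_j\le0$ for all $j$, with equality for $j=n$. Thus $x+sh$ is majorized by $x$, and so it is a convex combination of permutations of $x$ \cite[Chapter II]{Bha}. Consequently $J(X+sH)\le J(X)$, and (U) forces $H=0$. The trace is therefore injective on $K$, which gives (ii). \qed

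\section{Applications}

\subsection{Group sparse regularization}

Let $V=\R^{n_1}\times\dots\times\R^{n_t}$ with all $n_j\ge2$. Theorem \ref{linear} applies to every gauge that depends only on $\|x_1\|,\dots,\|x_t\|$, for instance to a weighted sorted $\ell_1$-norm of these lengths. For the group Lasso norm $\|x\|_{1,2}=\sum_j\|x_j\|$, which includes the complex $\ell_1$ norm, it leads to an explicit list. We write $A_j$ and $A_I$ for the restrictions of $A$ to $U_j$ and $U_I$.

\begin{cor}\label{group}
Let $J=\|\cdot\|_{1,2}$ with all $n_j\ge2$. Then {\rm (S)} holds if and only if there is a set $I$ such that $A_I$ is bijective and
\begin{equation}\label{groupcond}
\|A_I^{-1}A_ju\|_{1,2}<\|u\|\quad\mbox{for all }j\notin I\mbox{ and all }u\in\R^{n_j}\setminus\{0\}.
\end{equation}
\end{cor}
{\it Proof} By Theorem \ref{linear}, (S) holds if and only if $A_I$ is bijective and $U_I\subset M^\sharp$ for some $I$. For $x\in U_I$ we have $J'(x;h)\ge\|h_{I^c}\|_{1,2}-\|h_I\|_{1,2}$, with equality at $x=-h_I$. So $U_I\subset M^\sharp$ means that $\|h_I\|_{1,2}<\|h_{I^c}\|_{1,2}$ for all $h\in K\setminus\{0\}$. The kernel is described by $h_I=-\sum_{j\notin I}A_I^{-1}A_jh_j$, and the triangle inequality reduces this condition to (\ref{groupcond}). \qed

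\subsection{Unitarily invariant norm optimization}

\begin{cor}\label{matrix}
Let $J$ be a unitarily invariant norm on $\C^{p\times q}$, or on $\R^{p\times q}$ with $(p,q)\ne(2,2)$. More generally, let $J$ be an invariant norm on a single tensor space of type {\rm (A)} or {\rm (B)}. Let $0<m<N$.\\
{\rm (i)} For every $A$, there is $b$ such that $(P_b)$ has no sharp solution.\\
{\rm (ii)} Let $J$ be semialgebraic. For every $A$ satisfying {\rm (U)}, hence for almost every $A$, there is a nonempty open set of $b$ for which the solution is unique and satisfies the condition in Proposition \ref{generic}{\rm (iii)}, but is not sharp.
\end{cor}
{\it Proof} After transposition if necessary, and after viewing real $1\times q$ matrices as vectors, Assumption 3.1 holds with $t=1$. Theorem \ref{linear} then excludes both (S) and (S$'$). The remaining claims follow from Proposition \ref{generic}. \qed

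\medskip
This covers the nuclear, spectral and Ky Fan norms, the tensor nuclear norm, and sums of nuclear norms of tensor unfoldings. By Theorem \ref{hermitian}, both conclusions also hold for every norm on ${\cal H}^n$ that is a spectral gauge, provided $2\le m\le N-2$.

The exception $\R^{2\times2}$ is real. Write such a matrix as the map $\zeta\mapsto z\zeta+w\bar\zeta$ of $\C$. Its singular values are $|z|+|w|$ and $\bigl||z|-|w|\bigr|$, and rotations on both sides change the arguments of $z$ and $w$ independently. Thus Assumption 3.1 holds with $V=\C\times\C$, and (S) or (S$'$) forces $M$ to be one of the two factors. The spectral norm is $|z|+|w|$, so Corollary \ref{group} supplies examples. The nuclear norm $2\max\{|z|,|w|\}$ is differentiable at the nonzero points of both factors. Hence Corollary \ref{matrix} holds for the nuclear norm without exception.

For the nuclear norm we can also say at which ranks sharpness fails. Let $r_1$ be the largest rank of a solution. Let $r_0\ge0$ be the largest $r$ for which the null space property
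\begin{equation}\label{nsp}
\sum_{i\le r}\sigma_i(H)<\sum_{i>r}\sigma_i(H)\quad\mbox{for all }H\in K\setminus\{0\}
\end{equation}
holds, where $\sigma_1\ge\sigma_2\ge\dots$ are the singular values.

\begin{cor}
Let $J$ be the nuclear norm on $\R^{p\times q}$. Then $r_0<r_1$, and a non-sharp solution of rank $r$ exists if and only if $r_0<r\le r_1$.
\end{cor}
{\it Proof} Every matrix of rank at most $r_0$ is a sharp solution \cite[Section 4.3]{HKS}. Since (S) fails, $r_1>r_0$. Let $p\le q$ and $r_0<r\le r_1$. The subdifferential at $X=\sum_i\sigma_iu_iv_i^T$, with all $\sigma_i>0$, depends only on the partial isometry $\sum_iu_iv_i^T$, and it grows when terms are deleted. So some partial isometry of rank $r$ is a solution.

If $r=p$, then $J$ is differentiable there, and this solution is not sharp. If $r<p$, the partial isometries of rank $r$ form one orbit of $SO(p)\times SO(q)$. Suppose that all solutions in this orbit are sharp. Then the whole orbit lies in $M^\sharp$ by Lemma \ref{orbit}. Given $H\in K\setminus\{0\}$ with singular vectors $u_i,v_i$, apply (\ref{test}) at $X=-\sum_{i\le r}u_iv_i^T$. This gives (\ref{nsp}), contrary to $r>r_0$. \qed

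\medskip
\noindent{\bf Remark 4.1.}
The open set in Corollary \ref{matrix}(ii) can coexist with an open set of data having sharp solutions. Let $X_0$ have rank $r$, where $0<r<p$, and let $A$ be the orthogonal projection onto the tangent space at $X_0$ to the manifold of matrices of rank $r$. Then $\|X_0+H\|_*=\|X_0\|_*+\|H\|_*$ for $H\in K$, so $X_0$ is sharp. By Lemma \ref{orbit}, applied to partial isometries, all nearby matrices of rank $r$ are sharp. Their images fill a neighborhood of $AX_0$. By (\ref{test}), the same argument applies to all maps near $A$, and almost all of these satisfy (U).

\subsection{Weighted sorted $\ell_1$-norms of eigenvalues}

Let $w_1\ge\dots\ge w_n\ge0$ with $w_1>0$, and define on ${\cal H}^n$ the norm
$$J_w(X)=\sum_{i=1}^nw_i\sigma_i(X).$$
This is the weighted sorted $\ell_1$-norm of $\lambda(X)$. The family contains the nuclear, spectral and Ky Fan norms.

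\begin{thm}\label{wsl}
The pair $(J_w,A)$ satisfies {\rm (S)} if and only if one of the following conditions holds.\\
{\rm (i)} $K=W^\perp$ for a matrix $W$ with $\tr W=\sum_iw_i$ and
$$\sum_{i\le j}\lambda_i(W)<\sum_{i\le j}w_i\quad\mbox{for }j=1,\dots,n-1.$$
{\rm (ii)} $K=\R H$, and for each $\varepsilon\in\{\pm1\}^n$ the numbers
\begin{equation}\label{signed}
\sum_{i=1}^n\varepsilon_iw_i\lambda_{\pi(i)}(H),\qquad\pi\mbox{ a permutation of }\{1,\dots,n\},
\end{equation}
are either all positive or all negative.

Maps of type {\rm (i)} exist if and only if $w$ is not constant. Maps of type {\rm (ii)} exist if and only if $\sum_i\varepsilon_iw_i\ne0$ for all $\varepsilon\in\{\pm1\}^n$.
\end{thm}
{\it Proof} By Theorem \ref{hermitian}, only $m=1$ and $k=1$ need to be examined. These cases are distinct because $N\ge3$.

Let $m=1$ and $K=W^\perp$. By Theorem \ref{hermitian} and the symmetry of $J_w$, (S) holds if and only if $I_n\in M^\sharp$. This requires $I_n\notin K$, so we may scale $W$ to have $\tr W=\sum_iw_i$. We have $J_w'(I_n;H)=\sum_iw_i\lambda_i(H)$. The function
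$$\rho(H):=\sum_iw_i\lambda_i(H)-\langle W,H\rangle$$
is unchanged when a multiple of $I_n$ is added to $H$. Hence $I_n\in M^\sharp$ if and only if $\rho(H)>0$ for all $H\notin\R I_n$. Among matrices with the eigenvalues of $H$, the maximum of $\langle W,\cdot\rangle$ is $\sum_i\lambda_i(W)\lambda_i(H)$ \cite[Chapter III]{Bha}. Summation by parts shows that the minimum of $\rho$ over these matrices is
$$\sum_{j=1}^{n-1}\bigl(\lambda_j(H)-\lambda_{j+1}(H)\bigr)\sum_{i\le j}\bigl(w_i-\lambda_i(W)\bigr).$$
This gives condition (i). The partial sums of $\lambda(W)$ are smallest when $W$ is a multiple of $I_n$. For that choice, (i) holds exactly when $w$ is not constant.

Let $K=\R H$. Denote by ${\cal O}_\varepsilon$ the compact connected set of matrices with eigenvalues $\varepsilon_1w_1,\dots,\varepsilon_nw_n$, and put ${\cal O}=\bigcup_\varepsilon{\cal O}_\varepsilon$. By Birkhoff's theorem and connectedness, the range of $\langle\cdot,H\rangle$ on ${\cal O}_\varepsilon$ is the interval spanned by the numbers (\ref{signed}). So (ii) says that no $Z\in{\cal O}$ is orthogonal to $H$. The same description, with $X$ in place of $H$, gives $J_w(X)=\max_{Z\in{\cal O}}\langle Z,X\rangle$.

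Suppose that (ii) holds, and let $X$ be a solution. By the formula for the directional derivative of a maximum, $J_w'(X;\pm H)=\langle Z_\pm,\pm H\rangle$ for some $Z_\pm\in{\cal O}$. Both numbers are nonnegative and nonzero, so $X$ is sharp. Conversely, suppose that $Z=Q\diag(\varepsilon_iw_i)Q^*\in{\cal O}$ is orthogonal to $H$. Put $X=Q\diag(\varepsilon_is_i)Q^*$ with $s_1>\dots>s_n>0$. Near $X$, the function $J_w$ is a fixed linear combination of simple eigenvalues, and its gradient at $X$ is $Z$. Thus $X$ is a solution that is not sharp, and (S) fails.

Finally, the average of (\ref{signed}) over $\pi$ is $n^{-1}(\tr H)\sum_i\varepsilon_iw_i$. So (ii) requires all signed sums of the weights to be nonzero. If they are, then $H=I_n$ satisfies (ii). \qed

\begin{cor}
For the nuclear norm on ${\cal H}^n$, property {\rm (S)} holds if and only if $n=2a+1$ is odd and $K$ is spanned by a matrix $H$ with
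\begin{equation}\label{median}
\lambda_1(H)+\dots+\lambda_a(H)<\lambda_{a+1}(H)+\dots+\lambda_n(H).
\end{equation}
\end{cor}
{\it Proof} For $w=(1,\dots,1)$, type (i) does not occur, and type (ii) requires $n$ to be odd. Choose the sign of $H$ so that $\tr H>0$. By averaging over $\pi$, condition (ii) says that the sum of any $a+1$ or more eigenvalues exceeds the sum of the others. This implies (\ref{median}). Conversely, (\ref{median}) gives the condition for any $a+1$ eigenvalues. It also forces $\lambda_n(H)>0$, so the condition follows for larger sets. \qed

\medskip
For $H=I_n$, the solution is obtained from any feasible $X$ by subtracting its median eigenvalue times $I_n$. In contrast with Theorem \ref{linear}, this solution map is not linear.

\subsection{Semidefinite conic gauge optimization}

Let $V={\cal S}^n$ be the space of real symmetric matrices, and let $C\succeq0$. Consider the gauge $J$ that equals $\langle C,X\rangle$ for $X\succeq0$ and $+\infty$ otherwise. Sharpness is still defined by (\ref{sharp}). We call $b$ \emph{strictly feasible} if $b=AX$ for some $X\succ0$. This is the qualification condition of \cite{HKS} for the present gauge. Section 3 does not apply, since $J$ is not finite, and the answer is different. It is expressed through the set of dual slack matrices
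$$Y:=\{Z\succeq0\colon Z-C\in K^\perp\},\qquad r:=\min_{Z\in Y}\operatorname{rank}Z .$$

We use the extreme point argument of Pataki \cite{Pat}, together with the following theorem of Barvinok \cite{Bar}. If $2\le s<n$, and an affine subspace of ${\cal S}^n$ of codimension $s(s+1)/2$ meets the semidefinite cone in a nonempty bounded set, then this set contains a matrix of rank less than $s$.

\begin{thm}
Problem $(P_b)$ has a sharp solution for every strictly feasible $b$ if and only if $k=r(r+1)/2$. If $K$ contains a positive definite matrix, this happens if and only if $k=1$ and $C\ne0$.
\end{thm}
{\it Proof} For $Z\in Y$, let $R_Z$ send $H\in K$ to its compression to the range of $Z$. The matrix $Z$ is an extreme point of $Y$ exactly when no nonzero element of $K^\perp$ has its range inside that of $Z$. Equivalently, $R_Z$ maps onto the symmetric operators on the range of $Z$. A matrix of minimal rank in $Y$ is extreme, since moving along such an element would lower its rank. Hence $r(r+1)/2\le k$. Note also that $\langle C,H\rangle=\langle Z,H\rangle$ for $H\in K$ and $Z\in Y$.

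Suppose that $r(r+1)/2<k$. Take $Z\in Y$ of rank $r$ and $X\succeq0$ with range $\Ker Z$. Then $X$ is a solution for $b=AX$, because $\langle C,H\rangle=\langle Z,X+H\rangle\ge0$ whenever $X+H$ is feasible. Choose $H_0,H_1\in K$ with $R_ZH_0={\rm id}$, $R_ZH_1=0$ and $H_1\ne0$. For $\epsilon>0$, the matrix $H_\epsilon=H_1+\epsilon H_0$ is positive definite on $\Ker X$. Thus $X+sH_\epsilon\succ0$ for small $s>0$, and $b$ is strictly feasible. As $\epsilon\downarrow0$,
$$\frac{\langle C,H_\epsilon\rangle}{\|H_\epsilon\|}=\frac{\epsilon\tr Z}{\|H_\epsilon\|}\to0 .$$
So $X$ is not sharp, and $(P_b)$ has no sharp solution.

Suppose that $r(r+1)/2=k$. Then every extreme point $Z$ of $Y$ has rank $r$, and $R_Z$ is bijective. For each such $Z$, there is therefore $\kappa>0$ with
\begin{equation}\label{sdp}
\langle C,H\rangle=\langle Z,H\rangle\ge\lambda_r(Z)\|R_ZH\|\ge\kappa\|H\|\quad\mbox{whenever }H\in K\mbox{ and }R_ZH\succeq0 .
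\end{equation}
In particular, the objective increases along every recession direction of the feasible set, so a solution $X$ exists for every feasible $b$. If $b$ is strictly feasible, the dual optimum is attained with no gap, and the face $\{Z\in Y\colon\langle Z,X\rangle=0\}$ is nonempty. This face is closed and contains no line, so it contains an extreme point $Z$ of $Y$. Since $XZ=0$, feasibility of $X+H$ implies $R_ZH\succeq0$. By (\ref{sdp}), $X$ is sharp.

If $K$ contains a positive definite matrix, then $Y$ is bounded. The equality $k=r(r+1)/2$ implies $r<n$, because $k<N$. Barvinok's theorem then excludes $r\ge2$, so $k=r=1$. When $k=1$, we have $r=1$ exactly when $0\notin Y$, that is, when $C\ne0$. \qed

\medskip
Every triangular number $k=r(r+1)/2$ with $1\le r<n$ does occur. Take $C=I_n$, and let $K$ consist of the matrices supported on a fixed $r\times r$ principal block.

\section{Conclusion}

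Uniqueness for all data is typical for every norm, and for polyhedral norms it brings sharpness with it. We have shown that the continuous symmetries of the standard non-polyhedral regularizers prevent this. For invariant norms on matrices, tensors and groups, sharpness for all data is either impossible or forces a linear solution map. On symmetric and Hermitian matrices it survives only for $m=1$ and $m=N-1$. For semialgebraic norms and almost every $A$, the failure in the remaining cases occurs on an open set of data.

Two questions are left open. We do not know whether uniqueness for all data can be omitted from (S$'$) in the restrictions obtained on $m$. Also, in Theorems \ref{linear} and \ref{hermitian}, $m$ is always the dimension of a $G$-invariant subspace. Theorem \ref{invariance} holds for every compact connected group, but we have not proved this consequence in that generality.

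\begin{thebibliography}{99}

\bibitem{Bar} A. Barvinok, A remark on the rank of positive semidefinite matrices subject to affine constraints, Discrete Comput. Geom. 25 (2001), 23--31.

\bibitem{Bha} R. Bhatia, Matrix Analysis, Springer, 1997.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{Bor} A. Borel, Seminar on Transformation Groups, Ann. of Math. Studies 46, Princeton University Press, 1960.

\bibitem{Bre} G. E. Bredon, Sheaf Theory, 2nd ed., Springer, 1997.

\bibitem{BF} J. V. Burke and M. C. Ferris, Weak sharp minima in mathematical programming, SIAM J. Control Optim. 31 (1993), 1340--1359.

\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, The convex geometry of linear inverse problems, Found. Comput. Math. 12 (2012), 805--849.

\bibitem{Dossal} C. Dossal, A necessary and sufficient condition for exact sparse recovery by $\ell_1$ minimization, C. R. Math. Acad. Sci. Paris 350 (2012), 117--120.

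\bibitem{ELR} G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970), 1--20.

\bibitem{FNP} J. Fadili, T. T. A. Nghia and D. N. Phan, Geometric characterizations for strong minima with applications to nuclear norm minimization problems, arXiv:2308.09224.

\bibitem{FNT} J. Fadili, T. T. A. Nghia and T. T. T. Tran, Sharp, strong and unique minimizers for low complexity robust recovery, arXiv:2111.05444.

\bibitem{FL} S. Friedland and R. Loewy, Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue, Pacific J. Math. 62 (1976), 389--399.

\bibitem{HKS} J. He, C. Kan and W. Song, On solution uniqueness and robust recovery for sparse regularization with a gauge: from dual point of view, arXiv preprint, December 2023.

\bibitem{HP} T. Hoheisel and E. Paquette, Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization, arXiv:2205.08442.

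\bibitem{NS} D. J. Newman and H. S. Shapiro, Some theorems on \v Ceby\v sev approximation, Duke Math. J. 30 (1963), 673--681.

\bibitem{NPV} T. T. A. Nghia, H. N. Pham and N. V. Vo, Stable recovery of regularized linear inverse problems, Inverse Problems 41 (2025), 065018.

\bibitem{NPVV} T. T. A. Nghia, H. N. Pham, N. V. Vo and K. V. H. Vu, Isolated calmness of regularized linear inverse problems, arXiv:2609.06238.

\bibitem{Pat} G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res. 23 (1998), 339--358.

\bibitem{ST} U. Schneider and P. Tardivel, The geometry of uniqueness, sparsity and clustering in penalized estimation, J. Mach. Learn. Res. 23 (2022).

\bibitem{Tib} R. J. Tibshirani, The lasso problem and uniqueness, Electron. J. Stat. 7 (2013), 1456--1490.

\bibitem{Zal} V. A. Zalgaller, $k$-dimensional directions singular for a convex body $F$ in $\R^n$, Zap. Nauchn. Sem. LOMI 27 (1972), 67--72.

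\end{thebibliography}

\end{document}
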